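# LIMITS OF EFFICIENCY OF TRIMMED REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Mašíček found optimal weights for the least weighted squares estimator. We ask what can be gained when the weighted sum of squares is replaced by an arbitrary function of the design and of the $h$ best fitting observations. For symmetric errors with a smooth positive density and a sub-Gaussian score, we prove an information bound for the total squared error of the fitted values. It holds in any dimension $p$, for every design with small maximal leverage. For normal errors and $h\approx n/2$ it limits all such estimators to the 7.1 % efficiency of least trimmed squares.

For a single coefficient there is a threshold. Suppose that regressors and errors are standard normal, and consider equivariant estimators converging at the rate $\sqrt{p/n}$. The same limit holds if $p=o(n^{3/4})$, but full efficiency is attainable if $n^{3/4}\ll p\ll n/\log n$. For the location model with strictly unimodal errors we show that the gross error sensitivity of Mašíček's most B-robust weights cannot be improved by any equivariant estimator of this type.

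Keywords: robust regression, least weighted squares, least trimmed squares, information bound, increasing dimension, B-robustness

AMS Subject Classification: 62F35, 62J05

## 1. INTRODUCTION

We work with the linear model

$$Y_i=X_i^T\beta_0+Z_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\beta_0\in\mathbb R^p$ is unknown and the errors $Z_i$ are i.i.d. with distribution function $F$ and density $f$. The $n\times p$ matrix $X$ with rows $X_i^T$ has rank $p$. It is either fixed or independent of the errors. The case $p=1$, $X_i\equiv1$ is the *location model*.

Write $r_i(\beta)=Y_i-X_i^T\beta$, and let $r_{|1|}(\beta)\le\dots\le r_{|n|}(\beta)$ be the ordered absolute residuals. The *least weighted squares* (LWS) estimator of Víšek [23] minimizes

$$\sum_{j=1}^n w\Big(\frac{j-1}{n}\Big)\,r_{|j|}^2(\beta). \tag{1.2}$$

A positive breakdown point is obtained by letting $w$ vanish beyond some $\alpha<1$. Then only the $h\approx\alpha n$ smallest residuals enter. Equal weights on these give *least trimmed squares* (LTS), see [18].

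Mašíček [15] optimized $w$ for given $\alpha$ in the location model. For normal errors and $\alpha=1/2$ the best efficiency is 7.1 %, reached by LTS, and the best gross error sensitivity is 6.2. A similar loss of efficiency occurs for the trimmed rank-based estimators of Hössjer [11], who also found the best efficiency of S-estimators [10]. Each of these results concerns one family with a known influence function, in fixed dimension. Fully efficient high breakdown estimators exist, but they return to the whole sample after an initial fit [3, 6].

Is the loss caused by the special form of (1.2), or by judging a fit only by the observations that it fits best? When the retained order statistics are specified in advance, as in [1], this is a question about a censored sample. Here they change with $\beta$, and the criterion as a whole can depend on every observation. To our knowledge no lower bound was available for arbitrary criteria of this kind.

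Section 2 defines the class of trimmed criteria. Section 3 gives the bound for the total error under a leverage condition. Section 4 treats a single coefficient in the normal design, where the bound holds for $p=o(n^{3/4})$ and fails for $n^{3/4}\ll p\ll n/\log n$. Section 5 deals with gross errors in the location model. Proofs are in Section 6, and the known results that they use are stated in the Appendix.

## 2. TRIMMED CRITERIA

Fix $h\le n$ and let $H(\beta)=\{i:|r_i(\beta)|\le r_{|h|}(\beta)\}$. An *$h$-trimmed criterion* is a function

$$C(\beta)=\Psi\big(X,\ \beta,\ H(\beta),\ (Y_i)_{i\in H(\beta)}\big), \tag{2.1}$$

where $\Psi$ is any real Borel function. It may depend on $n$ and $f$, and it need not be continuous or monotone.

The corresponding *$h$-trimmed estimator* $\hat\beta$ is the minimizer of $C$. Ties are resolved by taking the lexicographically smallest minimizer. If this does not exist we put $\hat\beta=\infty$ and count all errors as infinite. Such minimizers are universally measurable by the projection theorem. We call $\hat\beta$ *equivariant* if replacing $Y$ by $Y+Xu$ changes it to $\hat\beta+u$.

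The class contains LTS, LWS with trimming, the least median of squares, least trimmed absolute deviations, and their versions with leverage weights or penalties.

For criteria $\sum_jw_jr_{|j|}^2(\beta)$ with arbitrary real weights, robustness itself forces membership. Let $k$ be the last index with $w_k\ne0$, and replace $n-k+1$ observations by $(x,M)$, where $x\ne0$ and $M\to\infty$. On bounded sets the criterion equals $w_kM^2-2w_kMx^T\beta+O(1)$, so no minimizer stays bounded. Hence an estimator of this form which withstands $m$ replacements is $(n-m)$-trimmed.

From now on $\alpha\in(0,1)$ is fixed and $q$ is defined by $\mathsf P(|Z_1|\le q)=\alpha$. The following lemma connects trimming with censoring.

**Lemma 1.** Let $b\in\mathbb R^p$ and $\eta>0$. Put $W_i=Y_i$ if $|r_i(b)|\le q+3\eta$, and $W_i=*$ otherwise. Let

$$V=\{\beta:\ \|X(\beta-b)\|_\infty\le\eta,\ \ r_{|h|}(\beta)\le q+2\eta\}.$$

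For every $h$-trimmed estimator $\hat\beta$ there is an $\mathbb R^p$-valued function $\tilde\beta$ of $(X,b,W)$ such that $\tilde\beta=\hat\beta$ whenever $\hat\beta\in V$.

*Proof of Lemma 1.* If $\|X(\beta-b)\|_\infty\le\eta$, every censored observation has $|r_i(\beta)|>q+2\eta$. Thus $(X,b,W)$ determines whether $\beta\in V$. For $\beta\in V$ it also determines $H(\beta)$, the responses in $H(\beta)$, and hence $C(\beta)$. Let $\tilde\beta$ be the lexicographically smallest minimizer of $C$ over $V$, or $0$ if there is none. If $\hat\beta\in V$, this is $\hat\beta$. □

## 3. LOWER BOUND FOR GENERAL REGRESSION

In this section $X$ is fixed. We use one condition on the errors.

**A1:** The density $f$ is symmetric, positive and continuously differentiable. The score $\psi=-f'/f$ satisfies $\mathsf E\exp\{c\psi^2(Z_1)\}<\infty$ for some $c>0$.

The normal, logistic and Student distributions satisfy **A1**. Define the trimmed information, the maximal leverage and the total squared error by

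$$I_\alpha=\int_{-q}^q\psi^2f,\qquad \lambda=\max_iX_i^T(X^TX)^{-1}X_i,\qquad D=\|X(\hat\beta-\beta_0)\|^2 .$$

**Theorem 1.** Let **A1** hold and let $J>I_\alpha$. There are $s>0$ and $\delta>0$, depending only on $f$, $\alpha$ and $J$, with the following property. For all $n$ and $p$, every design with $\lambda\le\delta$, every $h\le(\alpha+\delta)n$ and every $h$-trimmed estimator,

$$\mathsf E\,e^{-sD}\le e^{-sp/J} \tag{3.1}$$

for some $\beta_0$. If the estimator is equivariant, (3.1) holds for every $\beta_0$.

By the inequalities of Jensen and Markov, (3.1) implies

$$\mathsf ED\ge \frac pJ,\qquad \mathsf P\Big(D\le(1-\gamma)\frac pJ\Big)\le e^{-\gamma sp/J}\quad(0<\gamma<1). \tag{3.2}$$

For standard normal errors, least squares has $\mathsf ED=p$. Thus $I_\alpha$ bounds the efficiency of every trimmed estimator as $\lambda\to0$. No consistency or asymptotic normality is assumed. The requirement $\lambda\to0$ is Huber's condition [12] for asymptotic normality of all least squares contrasts.

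For normal errors the constant $I_\alpha$ cannot be lowered, since LTS has $I_\alpha D=\chi_p^2+o_P(p)$ in the normal design of the next section (Lemma 2). Table 1 lists the values, which were computed in [15] as optima over weight functions.

**Table 1.** Bounds for standard normal errors.

| $\alpha$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| efficiency $I_\alpha$ [%] | 7.1 | 12.9 | 21.7 | 35.0 | 56.1 |
| sensitivity $\gamma_\alpha$ (Section 5) | 6.2 | 4.2 | 3.0 | 2.2 | 1.7 |

## 4. ONE COEFFICIENT IN INCREASING DIMENSION

Theorem 1 concerns all coefficients together. To study one of them we take the following model.

**A2:** All entries of $X$ and all errors are independent $N(0,1)$ variables, $h/n\to\alpha$, and $p=p_n=o(n/\log n)$.

Call a sequence of $h$-trimmed estimators *proper* if it is equivariant and $\|\hat\beta-\beta_0\|=O_P(\sqrt{p/n})$. This is the rate of the least squares estimator $\hat\beta^{LS}$. Let $\Phi$ be the standard normal distribution function.

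**Theorem 2.** Let **A2** hold.

a) If $p/n^{3/4}\to0$, then every proper sequence satisfies

$$\limsup_{n\to\infty}\mathsf P\big(\sqrt n\,|\hat\beta_1-\beta_{01}|<a\big)\le2\Phi\big(a\sqrt{I_\alpha}\big)-1\qquad\text{for all }a>0. \tag{4.1}$$

LTS is proper and attains this bound.

b) If $p/n^{3/4}\to\infty$, there is a proper sequence with $\sqrt n(\hat\beta_1-\hat\beta_1^{LS})\to_P0$, and hence

$$\sqrt n(\hat\beta_1-\beta_{01})\to_DN(0,1).$$

Its replacement breakdown point is almost surely at least $\min\{n-h+1,\,h-p+1\}/n$.

For $\alpha=1/2$, the best efficiency for a given coefficient therefore jumps from 7.1 % to 100 % when enough nuisance regressors are present.

The exponent has a simple explanation. By moving $\beta$ a distance $\sqrt{p/n}$ one can bring about $p^2/n$ chosen observations into $H(\beta)$. A change of order $n^{-1/2}$ in one coefficient amounts to changing about $\sqrt n$ randomly placed observations. These two sets begin to meet when $p^2/n$ is of order $\sqrt n$.

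The estimator in b) is meant to show where the bound ends. It uses the known error variance and a search over very many subsets, and we do not propose it for practice. The case $p\asymp n^{3/4}$ is not treated.

## 5. OPTIMALITY UNDER GROSS ERRORS FOR THE LOCATION MODEL

Let $F_{|Z|}$ be the distribution function of $|Z_1|$. The most B-robust weight function of [15] and its gross error sensitivity are

$$w_1(u)=\frac{\mathbf 1\{u<\alpha\}}{F_{|Z|}^{-1}(u)},\qquad \gamma_\alpha=\frac1{2(f(0)-f(q))}.$$

A general trimmed estimator need not have an influence function, so we use the maximal bias. Let $\mathrm{MB}(\varepsilon)$ be the infimum of all $u$ such that $\mathsf P(|\hat\beta-\beta_0|\le u)\to1$ for every error distribution $(1-\varepsilon)F+\varepsilon F^*$, with $F^*$ arbitrary. For $K>0$ put

$$\varphi_K(z)=c_K\max\{-K,\min\{\psi(z),K\}\}\,\mathbf 1\{|z|\le q\},$$

where $c_K$ is determined by $\int\varphi_K\psi f=1$.

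**Theorem 3.** In the location model let **A1** hold, let $f$ be strictly decreasing on $(0,\infty)$, and let $h/n\to\alpha$. Every sequence of equivariant $h$-trimmed estimators has the following properties.

a) $\liminf_{\varepsilon\to0}\mathrm{MB}(\varepsilon)/\varepsilon\ge\gamma_\alpha$.

b) Suppose that $\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_i\varphi(Z_i)+o_P(1)$, where $\int\varphi f=0$ and $\int\varphi^2f<\infty$. If $\|\varphi\|_\infty\le\|\varphi_K\|_\infty$, then $\int\varphi^2f\ge\int\varphi_K^2f$.

For standard normal errors, $\varphi_K$ is the influence function of LWS with the weights $\min\{w_1,1/K\}$. These were suggested in [15, (5.9)] as a compromise between efficiency and sensitivity. By b), no asymptotically linear equivariant trimmed estimator gives a better compromise. We make no claim about V-robustness, which is not determined by the influence function at $F$.

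## 6. PROOFS

We take the theorems in order. In Theorem 1, Lemma 1 cannot be used with $b$ close to $\beta_0$, because for large $p$ some fitted values can be far from the true ones. We choose $b$ at random instead. It is suitable with probability $e^{-\theta p}$ for a small $\theta$, so we need a bound for the censored sample that survives this factor.

That bound comes from the integration by parts behind the van Trees inequality [7], with an exponential weight inserted (for other weighted versions see [13]). The random centre is borrowed from the proof of the dual Sudakov inequality [14, Section 3.3].

*Proof of Theorem 1.* Both the assertion and the conclusion of Lemma 1 are invariant under linear reparametrization. So assume that $X^TX$ is the identity. Then $\|X_i\|^2\le\lambda$ and $p=\sum_i\|X_i\|^2\le\lambda n$.

Fix $I_\alpha<J_1<J_2<J$. For $R>0$ and $d\in\mathbb R$ put

$$\pi(d)=\mathsf P(|Z_1-d|>R),\qquad I(d,R)=\int_{d-R}^{d+R}\psi^2f+\frac{(f(d+R)-f(d-R))^2}{\pi(d)}.$$

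The function $I$ is continuous and $I(0,q)=I_\alpha$. For fixed $R$ it is bounded, since $f\le\int|f'|<\infty$ and $\inf_d\pi(d)>0$. Hence we can fix $\eta>0$, $R=q+3\eta$ and $K_1$ such that

$$I(d,R)\le J_1+K_1d^2\qquad\text{for all }d. \tag{6.1}$$

Let $B$ and $G$ have i.i.d. $N(0,\tau^2)$ and $N(0,\sigma^2)$ coordinates, respectively, independently of each other and of the errors. Take $\beta_0=B$ and apply Lemma 1 with $b=G$. Put $\tilde D=\|\tilde\beta-B\|^2$.

*Step 1.* We show that there are $s,\tau>0$ such that, for each $\sigma$ and all $\lambda$ below a positive bound depending on $\sigma$,

$$M:=\mathsf Ee^{-s\tilde D}\le e^{-sp/J_2}. \tag{6.2}$$

Let $m(\beta,g,w)$ be the joint density of $(B,G,W)$, and let $d_i=X_i^T(G-B)$. The score $\Delta=\nabla_\beta\log m(B,G,W)$ equals $X^T\xi-B/\tau^2$, where

$$\xi_i=\psi(Z_i)\ \text{ if }W_i\ne*,\qquad \xi_i=\frac{f(d_i+R)-f(d_i-R)}{\pi(d_i)}\ \text{ if }W_i=*.$$

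Given $(B,G)$, the $\xi_i$ are independent, centred and uniformly sub-Gaussian, with variances $I(d_i,R)$. By (6.1) and Lemma A2,

$$\|X^T\xi\|^2\le J_1p+K_1\lambda\|G-B\|^2+U,\qquad \mathsf Ee^{tU}\le e^{K_2t^2p}\quad(0\le t\le1/K_2). \tag{6.3}$$

Here $U=\|X^T\xi\|^2-\mathsf E(\|X^T\xi\|^2\mid B,G)$, and $K_2$ depends only on $f$ and $R$.

Suppose that (6.2) fails, and define a probability measure by $d\mathsf Q=M^{-1}e^{-s\tilde D}d\mathsf P$. We have $\mathsf E_{\mathsf Q}e^{s\tilde D}=1/M$ and $d\mathsf Q/d\mathsf P\le1/M<e^{sp/J_2}$. Jensen's inequality gives, for any integrable variable $T$,

$$\mathsf E_{\mathsf Q}\tilde D\le p/J_2,\qquad \mathsf E_{\mathsf Q}T\le sp/J_2+\log\mathsf Ee^{T}. \tag{6.4}$$

Let $s\le\min\{J_2/8,K_2^{-2}\}$. The choice $T=\sqrt s\,U$ yields $\mathsf E_{\mathsf Q}U\le(K_2+1/J_2)\sqrt s\,p$. If $N$ has the $\chi_p^2$ distribution under $\mathsf P$, then $\mathsf Ee^{N/4}=2^{p/2}$, and $T=N/4$ yields $\mathsf E_{\mathsf Q}N\le2p$. We apply this to $\|B\|^2/\tau^2$ and $\|G-B\|^2/(\sigma^2+\tau^2)$. With (6.3) we obtain

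$$\Big(\frac{\mathsf E_{\mathsf Q}\|\Delta\|^2}{p}\Big)^{1/2}\le\Big(J_1+2K_1\lambda(\sigma^2+\tau^2)+(K_2+1/J_2)\sqrt s\Big)^{1/2}+\frac{\sqrt2}{\tau}. \tag{6.5}$$

For fixed $(g,w)$ consider the vector field

$$\beta\mapsto(\tilde\beta-\beta)\,e^{-s\|\tilde\beta-\beta\|^2}m(\beta,g,w).$$

It is continuously differentiable. Since $\mathsf E\|\Delta\|<\infty$, the field and its divergence are integrable for almost all $(g,w)$. The divergence therefore has integral zero. Integrating also over $(g,w)$ gives

$$\mathsf E_{\mathsf Q}\big[(\tilde\beta-B)^T\Delta\big]=p-2s\,\mathsf E_{\mathsf Q}\tilde D.$$

By the Cauchy–Schwarz inequality and (6.4), the left side of (6.5) is at least $(1-2s/J_2)\sqrt{J_2}$. As $J_2>J_1$, this contradicts (6.5) when $s$ is small, $\tau$ is large and $\lambda(\sigma^2+\tau^2)$ is small. We fix such $s$ and $\tau$.

*Step 2.* Put $\theta=(s/J_2-s/J)/2$, and choose $K$ with $e^{\theta-s/J_2}+3e^{-K}\le e^{-s/J}$. Define $\kappa>0$ by $\mathsf P(|Z_1|\le q+\eta)=\alpha+2\kappa$. Let $\mathcal E$ be the event on which

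$$\#\{i:|Z_i|\le q+\eta\}\ge(\alpha+\kappa)n,\qquad\|B\|^2\le4(K+1)\tau^2p,\qquad D\le Kp/s .$$

By Hoeffding's inequality the first condition fails with probability at most $e^{-2\kappa^2n}$. This is at most $e^{-Kp}$ for small $\delta$, because $p\le\delta n$. The second fails with probability at most $2^{p/2}e^{-(K+1)p}\le e^{-Kp}$. If the third fails, then $e^{-sD}\le e^{-Kp}$. Hence

$$\mathsf E\big[e^{-sD}\mathbf 1_{\mathcal E^c}\big]\le3e^{-Kp}. \tag{6.6}$$

On $\mathcal E$, at most $K\delta n/(s\eta^2)$ indices have $|X_i^T(\hat\beta-B)|>\eta$. So $r_{|h|}(\hat\beta)\le q+2\eta$ as soon as $\delta+K\delta/(s\eta^2)\le\kappa$. Also $\|\hat\beta\|^2\le K_3p$ on $\mathcal E$, with $K_3$ depending only on $K$, $s$ and $\tau$. Choose $\sigma^2=K_3/\theta$.

The set $\Gamma=\{u:\|Xu\|_\infty\le\eta\}$ is symmetric, and $G$ is independent of $(B,Y)$. Averaging the density of $G$ at $\hat\beta+u$ and $\hat\beta-u$, and then using Lemma A1 and Markov's inequality, we get on $\mathcal E$

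$$\mathsf P(G\in\hat\beta+\Gamma\mid B,Y)\ge e^{-\|\hat\beta\|^2/(2\sigma^2)}\,\mathsf P(G\in\Gamma)\ge e^{-\theta p/2}\prod_{i=1}^n\Big(1-\frac{3\sigma^4\|X_i\|^4}{\eta^4}\Big)\ge e^{-\theta p}$$

for small $\delta$, since $\|X_i\|^2\le\delta$ and $\sum_i\|X_i\|^4\le\delta p$.

On $\mathcal E\cap\{G\in\hat\beta+\Gamma\}$ we have $\hat\beta\in V$, so $\tilde D=D$. Therefore $M\ge e^{-\theta p}\mathsf E[e^{-sD}\mathbf 1_{\mathcal E}]$. Take $\delta$ small enough for Step 1 as well. Then (6.2) and (6.6) give

$$\mathsf Ee^{-sD}\le e^{(\theta-s/J_2)p}+3e^{-Kp}\le\big(e^{\theta-s/J_2}+3e^{-K}\big)^p\le e^{-sp/J}.$$

The left side is an average over $\beta_0$, so (3.1) holds for some $\beta_0$. For an equivariant estimator the distribution of $D$ does not depend on $\beta_0$. □

For Theorem 2 we need some facts about the normal design. Write $\nu=\sqrt{p/n}$. Let $X_S$ be the submatrix with rows in $S$, and $\|X_S\|$ its operator norm. For a set $A$ with $X_A$ of rank $p$, let $b_A$ be the least squares fit to the observations in $A$, and $\mathrm{RSS}_A$ its residual sum of squares. We abbreviate "with probability tending to one" by w.h.p. By Lemma A3 a), all singular values of $X$ are $\sqrt n(1+o_P(1))$.

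Part c) of the next lemma is classical for fixed $p$ (see [18, 24]). We include a proof because we need it for increasing $p$.

**Lemma 2.** Let **A2** hold.

a) For each $1\le k\le n$, with probability at least $1-1/n$,
$$\max_{|S|\le k}\|X_S\|\le\sqrt p+3\sqrt{k\log(en/k)}.$$

b) If $b_n$ is random and $\|b_n-\beta_0\|\to_P0$, then $r_{|h|}(b_n)\to_Pq$.

c) The LTS estimator satisfies $nI_\alpha\|\hat\beta-\beta_0\|^2=\chi_p^2+o_P(p)$ and $\sqrt n(\hat\beta_1-\beta_{01})\to_DN(0,1/I_\alpha)$.

*Proof of Lemma 2.* Part a) follows from Lemma A3 a) with $t=2\sqrt{k\log(en/k)}$ and a union bound over at most $(en/k)^k$ sets of size $k$.

Let $\beta_0=0$, and let $q_n$ be the $h/n$ quantile of $|Z_1|$. The sets $\{(x,z):|z-x^Tt|\le c\}$ form a class of VC dimension $O(p)$. By Lemma A4, the empirical distribution function of $|r_i(t)|/\sqrt{1+\|t\|^2}$ is within $O_P(\nu)$ of $F_{|Z|}$, uniformly in $t\in\mathbb R^p$. Passing to quantiles we get, uniformly in $t$,

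$$\frac{r_{|h|}(t)}{\sqrt{1+\|t\|^2}}=q_n+O_P(\nu),\qquad\frac{\sum_{j\le h}r_{|j|}^2(t)}{n(1+\|t\|^2)}=I_{h/n}+O_P(\nu).$$

This proves b). It also shows that LTS has $\|\hat\beta\|^2=O_P(\nu)$, and that $\hat c:=r_{|h|}(\hat\beta)=q_n+O_P(\nu)$.

For $h>p$, the values $\mathrm{RSS}_A$ with $|A|=h$ are almost surely distinct. Indeed, if $j\in A\setminus A'$, then $\mathrm{RSS}_A$ is a nonconstant quadratic in $Y_j$, while $\mathrm{RSS}_{A'}$ does not involve $Y_j$. Similarly, almost surely no absolute residual of $b_A$ outside $A$ equals one inside $A$. So LTS is unique and is the least squares fit to $H(\hat\beta)$. With $\psi_c(z)=z\mathbf 1\{|z|\le c\}$ this gives

$$\sum_iX_i\psi_{\hat c}(Z_i-X_i^T\hat\beta)=0. \tag{6.7}$$

Consider the functions $g(x,z)=u^Tx\,[\psi_c(z-x^Tt)-\psi_{q_n}(z)]$ with $\|u\|=1$ and $\|t\|+|c-q_n|<\nu^{1/3}$. We claim that

$$\sup_g\Big|\sum_i\big(g(X_i,Z_i)-\mathsf Eg\big)\Big|=o_P(n\nu). \tag{6.8}$$

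The bracket in $g$ is bounded. It is at most $|x^Tt|$ in absolute value unless $\big||z|-q_n\big|\le|x^Tt|+|c-q_n|$. Its fourth moment is therefore $O(\nu^{1/3})$, and $\mathsf Eg^2=O(\nu^{1/6})$.

Clip the factor $u^Tx$ at $\pm L$, where $L=\nu^{-1/2}$. Put $\ell=1+3\sqrt{\log(e/\nu^2)}$, so that $\ell=o(L)$. By a) with $k=p$, w.h.p. for every $u$ fewer than $p$ of the values $|u^TX_i|$ exceed $L$, and these have sum at most $p\ell=o(n\nu)$. Clipping changes $n\mathsf Eg$ by $O(n/L^3)=o(n\nu)$. For the clipped functions, Lemma A4 bounds the expected supremum by a multiple of

$$\nu^{1/12}\sqrt{np\log(1/\nu)}+Lp\log(1/\nu)=o(n\nu).$$

This proves (6.8).

Regression of $X_1$ on $Z_1-X_1^Tt$ gives

$$\mathsf E\big[X_1\psi_c(Z_1-X_1^Tt)\big]=-t\ \mathsf E\big[Z_1^2\,\mathbf 1\{|Z_1|\le c/\sqrt{1+\|t\|^2}\}\big].$$

Hence (6.7) and (6.8) imply

$$n(I_\alpha+o_P(1))\,\hat\beta=\sum_iX_i\psi_{q_n}(Z_i)+o_P(\sqrt{np}),$$

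where the last term is measured in norm. Given the errors, the sum has i.i.d. centred normal coordinates with variance $n(I_\alpha+o_P(1))$. Thus $\sqrt{nI_\alpha}\,\|\hat\beta\|=\|N\|+o_P(\sqrt p)$ for a standard normal vector $N$, which is the first assertion of c).

The distribution of $\hat\beta$ is rotation invariant. So $\hat\beta_1$ is distributed as $\|\hat\beta\|U_1$, with $U$ uniform on the sphere and independent of the data. Since $\|N\|U_1$ is $N(0,1)$ and $U_1=O_P(p^{-1/2})$, the second assertion follows. □

*Proof of Theorem 2 – lower bound.* The statement about LTS is Lemma 2 c). To prove (4.1), compare the parameters $0$ and $2an^{-1/2}e_1$, where $e_1$ is the first unit vector. Primes refer to the second parameter. By equivariance, for any coupling of the two samples,

$$\mathsf P(\sqrt n|\hat\beta_1|<a)\le\mathsf P(\sqrt n\hat\beta_1\le a)-\mathsf P(\sqrt n\hat\beta_1'\le a)\le\mathsf P(\hat\beta\ne\hat\beta'). \tag{6.9}$$

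Fix $\eta>0$ and $L>q+3\eta$. Call observation $i$ *hidden* if $|X_{i1}|<L$ and $q+3\eta<|Y_i|<L$. Let $W$ be the vector $Y$ with hidden responses replaced by $*$.

In the submodel $\beta=ue_1$ the other regressors carry no information. The pairs $(X_{i1},W_i)$ form an i.i.d. model which is differentiable in quadratic mean. At $u=0$ a hidden observation has score zero by symmetry. The information there is

$$J=\mathsf E\big[X_{11}^2Z_1^2\,\mathbf 1\{\text{observation 1 is not hidden}\}\big].$$

By local asymptotic normality [21, Theorem 7.2], the total variation distance between the laws of $(X,W)$ and $(X',W')$ tends to $2\Phi(a\sqrt J)-1$.

Couple these two laws maximally, and let $\mathcal A$ be the event $(X,W)=(X',W')$. On $\mathcal A$ couple each pair of hidden responses maximally, independently for different $i$. Outside $\mathcal A$ complete the two samples independently.

The two conditional densities of a hidden response are normal densities restricted to the same subset of $(-L,L)$. Their location parameters differ by at most $2aL/\sqrt n$, so their ratio lies between $\exp(\pm4aL^2/\sqrt n)$. Consequently, given $\mathcal A$ and either one of the complete samples, each event $Y_i\ne Y_i'$ has probability at most $4aL^2/\sqrt n$.

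Let $S=\{i:|X_i^T\hat\beta|>\eta\}$. Fix $\varepsilon>0$ and put $k=\lceil\varepsilon\sqrt n\rceil$. If $|S|\ge k$, then by Lemma 2 a)

$$k\eta^2\le\max_{|T|\le k}\|X_T\|^2\,\|\hat\beta\|^2=O_P\Big(\frac{p^2}n+\frac{kp\log n}{n}\Big)=o_P(\sqrt n).$$

Thus $|S|=o_P(\sqrt n)$. Since $S$ is a function of the first sample,

$$\mathsf P(\mathcal A,\ Y_i\ne Y_i'\text{ for some }i\in S)\le\mathsf E\min\{1,\,4aL^2|S|/\sqrt n\}\to0 .$$

Moreover, $r_{|h|}(\hat\beta)\le q+2\eta$ w.h.p. by Lemma 2 b).

So on $\mathcal A$, apart from an event of vanishing probability, every observation at which the samples differ is hidden and lies outside $S$. Its absolute residual at $\hat\beta$ exceeds $q+2\eta$ in both samples. The set $H(\hat\beta)$ and its responses are then the same in both samples, and $C'(\hat\beta)=C(\hat\beta)$.

Since also $\|\hat\beta'\|=O_P(\nu)$, the same argument gives $C(\hat\beta')=C'(\hat\beta')$. Now

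$$C(\hat\beta)\le C(\hat\beta')=C'(\hat\beta')\le C'(\hat\beta)=C(\hat\beta).$$

Both points minimize both criteria, and the rule for ties gives $\hat\beta=\hat\beta'$. The right side of (6.9) therefore has upper limit at most $2\Phi(a\sqrt J)-1$. Finally, $J\to I_\alpha$ as $\eta\to0$ and $L\to\infty$. □

The construction for part b) estimates a sum by a minimum of exponential variables, a device due to Cohen [4]. We apply it to $k$-tuples of observations with $k\gg\sqrt n$. Tuples of length about $\sqrt n$ play a similar role in the approximation of the majority function in [16], which builds on a random construction of Talagrand.

*Proof of Theorem 2 – construction.* Put $h'=\lfloor h/2\rfloor$. Let $q'$ be the $\alpha/2$ quantile of $|Z_1|$, and let $\eta=(q-q')/2$. Choose integers $k$ with

$$k/\sqrt n\to\infty,\qquad k=o(p^2/n).$$

Then $k\log n=o(p)$. With $v=X(X^TX)^{-1}e_1$ we have $n\|v\|^2\to_P1$ and

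$$\hat\beta_1^{LS}=b_1+\sum_iv_ir_i(b)\qquad\text{for every }b\in\mathbb R^p. \tag{6.10}$$

As in Lemma 2, the values $\mathrm{RSS}_A$ with $|A|=h'$ are almost surely distinct for large $n$. Choose $\varepsilon_n>0$ so that the two smallest differ by more than $2\varepsilon_n$ w.h.p. Finally, let $\omega_{\mathbf j}$, $\mathbf j\in\{1,\dots,n\}^k$, be positive numbers. For now they are independent standard exponential variables, independent of the data.

*The criterion.* A *label* is a triple $(A,\mathbf j,\mathbf j')$, where $|A|=h'$, $X_A$ has rank $p$, and $\mathbf j,\mathbf j'\in\{1,\dots,n\}^k$. Let $S$ be the set of indices occurring in $\mathbf j$ or $\mathbf j'$. Put

$$a_i^\pm=\frac1n+\max\{\pm v_ir_i(b_A),0\},\qquad m^+=\frac{\omega_{\mathbf j}}{\prod_{l=1}^ka^+_{j_l}},\qquad m^-=\frac{\omega_{\mathbf j'}}{\prod_{l=1}^ka^-_{j'_l}}.$$

Define $y\in\mathbb R^n$ by $y_i=r_i(b_A)\mathbf 1\{i\in S\}$. Let $t$ be the shortest vector with $t_1=0$ and $\|Xt-y\|_\infty\le\eta$, or $t=0$ if there is none. With $\zeta=(m^+)^{-1/k}-(m^-)^{-1/k}$, assign to the label

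$$\text{the proposal }\ b_A+t+\zeta e_1\qquad\text{and the cost }\ \mathrm{RSS}_A+\varepsilon_n\arctan(m^++m^-).$$

Both depend on the responses only through those in $A\cup S$.

Say that a label is *accepted at $\beta$* if its proposal is $\beta$, $A\cup S\subset H(\beta)$ and $r_{|h|}(\beta)\le2q$. If some label is accepted at $\beta$, put $C(\beta)=-1/(1+c)$, where $c$ is the smallest cost of such a label. Otherwise put $C(\beta)=\sum_{j\le h}r_{|j|}^2(\beta)$.

For fixed $\omega$ this criterion has the form (2.1). Replacing $Y$ by $Y+Xu$ shifts all proposals by $u$ and preserves all costs, so the estimator is equivariant.

*Breakdown point.* The estimator is either one of finitely many accepted proposals or the LTS estimator. Replace at most $\min\{n-h,h-p\}$ observations, and let $Y$ denote the original responses. At least $h$ original observations remain, so in both cases $r_{|h|}(\hat\beta)\le\max\{2q,\|Y\|\}$. Every set $H(\beta)$ contains $p$ original observations, whose regressors are almost surely linearly independent. Hence the minimizers form a nonempty compact set, bounded uniformly over all replacements.

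*The cheapest label.* Consider the label with the smallest cost among all labels, accepted or not. Denote its proposal by $\hat b$. By the choice of $\varepsilon_n$, w.h.p. its set $A$ minimizes $\mathrm{RSS}_A$, and its tuples minimize $m^+$ and $m^-$ for this $A$. It suffices to study the label so defined. Then $b^*:=b_A$ is the LTS estimator based on $h'$ residuals, and Lemma 2 applies to it with $\alpha/2$ in place of $\alpha$.

Put $M^\pm=\sum_ia_i^\pm$. Given the data, the values of $m^+$ for different tuples are independent exponential variables. Their rates $\prod_la^+_{j_l}$ have sum $(M^+)^k$. So the minimum is a standard exponential variable divided by $(M^+)^k$, and the minimizing tuple has i.i.d. entries with probabilities $a_i^+/M^+$. The same holds for $m^-$.

Since $\|r(b^*)\|=O_P(\sqrt n)$, we have $1\le M^\pm\le1+\|v\|\,\|r(b^*)\|=O_P(1)$. It follows that $\zeta=M^+-M^-+O_P(1/k)$. By (6.10) and Lemma 2 c),

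$$\hat b_1=\hat\beta_1^{LS}+O_P(1/k),\qquad\zeta=O_P(n^{-1/2}). \tag{6.11}$$

*This label is accepted.* Given the data, the expectation of $\sum_{i\in S}Z_i^2$ is at most

$$k\sum_i(a_i^++a_i^-)Z_i^2\le k\Big(\frac{2\|Z\|^2}n+\|r(b^*)\|\Big(\sum_iv_i^2Z_i^4\Big)^{1/2}\Big)=O_P(k),$$

because $v$ is independent of $Z$. By Lemma 2 a), $\|X_S\|\le2\sqrt p$ w.h.p. Hence $\|y\|\le O_P(\sqrt k)+2\sqrt p\,\|b^*-\beta_0\|$. As $k/p=o(\nu^2)$, we get

$$\rho:=\frac{4\|y\|}{\sqrt{p-1}}\le9\|b^*-\beta_0\|+o_P(\nu). \tag{6.12}$$

Let $\bar X$ be $X$ without its first column. By Lemma A3 b) applied to $\bar X^T$, w.h.p.

$$y^Tz\le\|y\|\,\|z\|\le\rho\|\bar X^Tz\|+9\rho\sqrt{\log n}\,\|z\|_1\qquad\text{for all }z\in\mathbb R^n .$$

The right side is the support function of the compact convex set

$$\{\bar Xu+d:\ \|u\|\le\rho,\ \|d\|_\infty\le9\rho\sqrt{\log n}\},$$

so $y$ belongs to this set. Under **A2** we have $\rho\sqrt{\log n}\to_P0$. Thus w.h.p. $\|Xt-y\|_\infty\le\eta$ and $\|t\|\le\rho$. By (6.11), (6.12) and Lemma 2 c), there is a constant $K$ with $\|\hat b-\beta_0\|\le K\nu$ w.h.p.

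Now write

$$r_i(\hat b)=\big(r_i(b^*)-y_i\big)+\big(y_i-X_i^Tt\big)-\zeta X_{i1}.$$

The first term vanishes on $S$. On $A$ it is at most $r_{|h'|}(b^*)=q'+o_P(1)$ in absolute value. The last term is $o_P(1)$ uniformly in $i$, by (6.11). Therefore

$$\max_{i\in A\cup S}|r_i(\hat b)|\le q'+\eta+o_P(1)=q-\eta+o_P(1),$$

whereas $r_{|h|}(\hat b)\to_Pq$ by Lemma 2 b). So w.h.p. the cheapest label is accepted at $\hat b$, and $\hat\beta=\hat b$.

*Removing the randomization.* We have shown that the event

$$\|\hat\beta-\beta_0\|\le K\nu,\qquad|\hat\beta_1-\hat\beta_1^{LS}|\le k^{-1/2}n^{-1/4}$$

has probability tending to one. By Fubini's theorem, for each $n$ there are fixed numbers $\omega_{\mathbf j}$ for which its probability is no smaller. By equivariance they serve for every $\beta_0$. Since $k^{-1/2}n^{-1/4}=o(n^{-1/2})$, the proof is complete. □

*Proof of Theorem 3.* a) Fix $\eta>0$, $R=q+3\eta$ and $0<\gamma<1/(2(f(0)-f(R)))$. Put $u=\gamma\varepsilon$ and $f_\pm(y)=f(y\mp u)$. For small $\varepsilon$,

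$$\int_{-R}^R\big(\max\{f_+,f_-\}-f_\pm\big)=\int_0^R(f_+-f_-)=2u(f(0)-f(R))+o(u)<\varepsilon .$$

Hence there are $\varepsilon$-contaminations $\mathsf P_\pm$ of the models with $\beta_0=\pm u$ which both have density $(1-\varepsilon)\max\{f_+,f_-\}$ on $[-R,R]$. The rest of the contaminating mass is placed outside this interval. The censored sample $W$ of Lemma 1, with $b=0$, has the same law under $\mathsf P_+$ and $\mathsf P_-$.

Let $\varepsilon$ be so small that $2u\le\eta$ and $\mathsf P_\pm(|Y_1|\le q+\eta)>\alpha$. Suppose that $\mathrm{MB}(\varepsilon)<u$. Then w.h.p. $\hat\beta\in(0,2u)$ under $\mathsf P_+$, and $\hat\beta\in(-2u,0)$ under $\mathsf P_-$. In both cases $\hat\beta\in V$ w.h.p., so $\hat\beta=\tilde\beta(W)$. This is impossible, because $\tilde\beta(W)$ has the same law in both cases. Thus $\mathrm{MB}(\varepsilon)\ge\gamma\varepsilon$ for all small $\varepsilon$. As $\eta$ is arbitrary, $\gamma$ can be any number below $\gamma_\alpha$.

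b) Let $\beta_0=0$ and $\eta>0$. The estimator is consistent, so Lemma 1 with $b=0$ gives $\hat\beta=\tilde\beta(W)$ w.h.p. Redraw the censored errors independently from their conditional distribution, and call the new sample $Z'$. The two estimates agree w.h.p., so

$$n^{-1/2}\sum_i\big(\varphi(Z_i)-\varphi(Z_i')\big)\to_P0 .$$

The summands are i.i.d., centred and square integrable. By the central limit theorem they vanish almost surely. Letting $\eta\to0$, we see that $\varphi$ is almost everywhere constant on $\{|z|>q\}$.

Equivariance and Le Cam's third lemma [21, Example 6.7] give $\int\varphi\psi f=1$. Since $\psi$ is odd, $\int_{-q}^q\varphi\psi f=1$.

The rest is Hampel's argument [9, Section 2.4]. On $[-q,q]$ the function $\varphi_K$ is pointwise closest to $c_K\psi$ among all functions bounded by $c_KK$. Hence

$$\int_{-q}^q(\varphi-c_K\psi)^2f\ge\int_{-q}^q(\varphi_K-c_K\psi)^2f .$$

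The mixed terms on the two sides are equal, and $\int\varphi^2f\ge\int\varphi_K^2f$ follows. □

## APPENDIX

**Lemma A1** (Šidák [20]). If $(N_1,\dots,N_n)$ is a centred normal vector and $\eta>0$, then $\mathsf P(\max_i|N_i|\le\eta)\ge\prod_i\mathsf P(|N_i|\le\eta)$.

**Lemma A2** (Hanson–Wright inequality [19, Theorem 1.1]). Let $\xi_i$ be independent and centred, with sub-Gaussian norms at most $K_0$. Let $\Pi$ be an orthogonal projection of rank $p$, and put $U=\xi^T\Pi\xi-\mathsf E\xi^T\Pi\xi$. Then

$$\mathsf P(|U|>x)\le2\exp\big(-c\min\{x^2/p,\,x\}\big),$$

where $c>0$ depends only on $K_0$.

We use the following consequence. Since $\mathsf EU=0$ and $e^x\le1+x+x^2e^{|x|}$, integration of the tail gives

$$\mathsf Ee^{tU}\le1+t^2\big(\mathsf EU^4\,\mathsf Ee^{2t|U|}\big)^{1/2}\le1+Kt^2p\,e^{Kt^2p}\le e^{2Kt^2p}$$

for $0\le t\le1/K$, where $K$ depends only on $K_0$.

**Lemma A3.** Let $N$ be an $m\times d$ matrix with independent $N(0,1)$ entries.

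a) [5, Theorem II.13] For $t>0$ we have $\mathsf P(\|N\|>\sqrt m+\sqrt d+t)\le e^{-t^2/2}$. If $m\ge d$, the smallest singular value is below $\sqrt m-\sqrt d-t$ with probability at most $e^{-t^2/2}$.

b) [17, Theorem 1] There are absolute constants $c,c'>0$ such that, with probability at least $1-c'e^{-cm}$,
$$\|Nz\|\ge\tfrac14\sqrt m\,\|z\|-9\sqrt{\log d}\,\|z\|_1\qquad\text{for all }z\in\mathbb R^d.$$

**Lemma A4.** a) [8] A class of sets with $d$ real parameters, defined by a fixed Boolean combination of boundedly many polynomial inequalities of bounded degree, has VC dimension $O(d)$.

b) ([2, Corollary 5.1] with [22, Theorem 2.6.7]) Consider a pointwise measurable class of functions whose subgraphs have VC dimension at most $d$. Suppose that $|g|\le L$ and $\mathsf Eg^2\le\sigma^2\le L^2$ for all its members. Then for i.i.d. observations $O_i$,

$$\mathsf E\sup_g\Big|\sum_{i=1}^n\big(g(O_i)-\mathsf Eg\big)\Big|\le K\Big(\sigma\sqrt{nd\log(KL/\sigma)}+Ld\log(KL/\sigma)\Big),$$

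where $K$ is an absolute constant.
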